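# The Price of Ground Truth in Crowdsourcing

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many tasks with unknown answers does it take to replace $m$ tasks with known answers, for every statistical purpose at once? We answer this question in the Dawid–Skene model with $n$ workers. For any fixed number of labels, under standard non-degeneracy conditions and for $m\ge e^{C\sqrt{\ln n}}$, the answer is of order $m+(nm^2)^{1/3}$. Ground truth is therefore worth only a constant factor if and only if $m$ is at least of order $n$. In the binary model of Bonald and Combes, we show that the two terms governing the estimation of reliabilities also govern the simulation of an entire labeled data set, with sharp dependence on the density of answers and the quality of the crowd. Our algorithms read the tasks once and use no EM step.

## 1 Introduction

A crowdsourcing platform can learn about its workers in two ways. It can give them *gold* tasks, whose true answers it knows, or it can give them *ordinary* tasks and compare their answers. With gold tasks, ranking workers, screening them, paying them and choosing voting weights are questions about independent coins or dice. With ordinary tasks, each becomes a latent variable problem that needs its own analysis. Bonald and Combes (2017) carried out this analysis for the estimation of binary reliabilities in the sup norm. They asked whether optimal streaming algorithms without EM exist for more than two labels.

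We study all these problems together. Let $t^*(m)$ be the least number of ordinary tasks from which one can generate a data set that is close in total variation to $m$ gold tasks. Any procedure designed for gold tasks can then be run on the generated data, with nearly the same guarantee.

The obvious method is to fit the model and sample from the fit. This needs a squared Euclidean error of order $1/m$ on $n$ parameters, hence of order $nm$ tasks. We show that far fewer are enough, and we determine how many.

(i) For any fixed number of labels, with unknown class prior and general confusion matrices,
$$t^*(m)\asymp m+(nm^2)^{1/3}.$$
When $m\gtrsim n$, ordinary tasks are as good as gold tasks for every decision problem, up to a constant factor. When $m$ is polynomially smaller than $n$, they are polynomially worse, even though each worker can still be estimated at the parametric rate.

(ii) In the binary model, let $\alpha$ be the probability that a worker answers, and let $a$ and $b<1$ be the difficulty parameters of Bonald and Combes. Then
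$$t^*(m)\asymp \frac{m}{\alpha a^4}+\frac{n}{\alpha^2a^2b^2}.$$
The cube root term can dominate only when $b>1/a$.

Both results hold for finite $n$ and $m$ and lose no logarithmic factor. The exact conditions are in Corollary 1 and Theorem 3.

## 2 Related Work

The model is due to Dawid and Skene (1979). Optimality results are known for particular losses, such as the prediction error (Karger et al., 2011; Gao and Zhou, 2013) and the estimation error (Zhang et al., 2014; Bonald and Combes, 2017). We borrow the split of the crowd into three groups from Zhang et al. We borrow the triangular formula, the sign statistic and two hard instances from Bonald and Combes.

Labeled and unlabeled data have been compared for a fixed loss by Castelli and Cover (1996) and, for triangular estimators, by Chen et al. (2021). Comparison over all losses is the theory of deficiency of Le Cam (1964). Large-sample and sequential comparisons of fixed experiments are studied by Mu et al. (2021) and Li and Liu (2026). These works do not address the regime where the number of parameters grows with the sample size.

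The closest high-dimensional question is sample amplification (Axelrod et al., 2024), where data are also generated without learning their law. There the input and output are of the same kind, whereas our output contains a variable that is never observed. We know of no earlier determination of $t^*(m)$ for a growing number of workers.

Two of our tools adapt results of Nacu and Peres (2005) and Han and Niles-Weed (2024). The scale $\sqrt{n/t}$ that appears below is the known threshold for clustering $t$ points in dimension $n$ (see Ndaoud, 2022).

Section 3 states the problem and Section 4 defines the parameter sets. Sections 5 and 6 give the lower and upper bounds for binary labels. Section 7 treats more labels and Section 8 concludes. Complete proofs are in the appendices.

## 3 Model

There are $n\ge3$ workers and tasks are i.i.d. A task has a true label $G\in\{1,\dots,K\}$ with law $\pi$. Given $G=g$, the workers act independently. Worker $i$ answers with a known probability $\alpha$, and her answer is then $x$ with probability $M_i(x|g)$. We write $X_i=0$ if she does not answer. An ordinary task reveals $X=(X_1,\dots,X_n)$, and a gold task reveals $(G,X)$.

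In the *binary model*, $G$ is uniform on $\{-1,1\}$ and the variables $GX_i$ are independent of $G$ and of each other, with
$$\mathbb P(GX_i=\pm1)=\alpha(1\pm\theta_i)/2 .$$
We denote this law on $\{-1,0,1\}$ by $\mu_{\theta_i}$.

A *simulator* is a randomized map from $t$ ordinary tasks to $m$ pairs $(\tilde G,\tilde X)$. It has *error* $\delta$ on a parameter set if, for each parameter in the set, the law of its output is within total variation $\delta$ of the law of $m$ gold tasks. We fix $\delta$ and let $t^*(m)$ be the least $t$ for which such a simulator exists. The output consists of new tasks; it is not a labeling of the input.

The following is Le Cam's randomization criterion.

**Proposition 1.** *We have $t\ge t^*(m)$ if and only if, for every loss with values in $[0,1]$ and every procedure using $m$ gold tasks, some procedure using $t$ ordinary tasks has a risk larger by at most $\delta$ at every parameter.*

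*Proof.* If a simulator exists, compose it with the procedure. Suppose none exists. The simulators form a compact convex set, so the minimax theorem gives a finite mixture of pairs (parameter, event) on which every simulator overshoots the gold probability by more than $\delta$ on average. Take the action to be a data set, and the loss at a parameter to be the average indicator of its events. The procedure that returns its gold tasks cannot be matched. $\square$

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $C,c$ are positive constants that may change from line to line.

## 4 Identifiability

For the binary model, following Bonald and Combes, let $A(\theta)$ be the geometric mean of the second and third largest $|\theta_i|$, and let $B(\theta)=\sum_i\theta_i$. Fix $\kappa\in(0,1/2]$ and define
$$\Theta_{a,b}=\{\theta\in[-1+\kappa,1-\kappa]^n:\ A(\theta)\ge a,\ B(\theta)\ge b\}.$$
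We allow any $b>0$, and we assume $a\ge n^{-1/2}$.

Some margin $\kappa$ is needed for a cost linear in $m$. Gold tasks distinguish $\theta_1=1$ from $\theta_1=1-C/(\alpha m)$. By Lemma 1(i) of Bonald and Combes, this can take of order $m^2/a^4$ ordinary tasks.

For $K$ labels, let $\mathcal M_K$ be the set of models satisfying three conditions:

- all entries of $\pi$ and of the $M_i$ are at least $\kappa$;
- the matrices $M_1,M_2,M_3$, with columns $M_i(\cdot|g)$, have singular values at least $a$;
- $M_1(g|g)\ge M_1(x|g)+a$ for all $x\ne g$.

The last condition names the classes. Workers $4,\dots,n$ may be uninformative or systematically wrong.

**Proposition 2.** *On $\mathcal M_K$, the parameters $(\pi,M_1,M_2,M_3)$ are a Lipschitz function of the law of $(X_1,X_2,X_3)$, with a constant independent of $n$.*

*Proof.* This law determines the tensor $\sum_g\pi_g\,M_1(\cdot|g)\otimes M_2(\cdot|g)\otimes M_3(\cdot|g)$. A decomposition with three invertible factors is unique up to scaling and ordering (Kruskal, 1977), and our conditions fix both.

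By compactness, it remains to check that the differential is injective. Apply $M_i^{-1}$ to mode $i$. For $h\neq g$, entry $(h,g,g)$ of the differential is then $\pi_g(M_1^{-1}\dot M_1)_{hg}$. The columns of $M_1^{-1}\dot M_1$ sum to zero, so a vanishing differential forces $\dot M_1=0$. Likewise $\dot M_2=\dot M_3=0$, and then $\dot\pi=0$. $\square$

## 5 Lower bound on the number of tasks

Define
$$T_1=\frac{m}{\alpha a^4},\qquad T_2=\frac{n}{\alpha^2a^2b^2},\qquad T_3=\Big(\frac{nm^2}{\alpha^4a^8}\Big)^{1/3}.$$

**Theorem 1.** *There are universal constants $c,C$ such that the following holds on $\Theta_{a,b}$. Let $\delta\le1/10$, $a\le1/8$, $b\le a\sqrt n$ and $\alpha a^2m\ge C$. Then*
$$t^*(m)\ge c\,(T_1+T_2).$$
*If moreover $\alpha m\ge e^{C\sqrt{\ln n}}$, then*
$$t^*(m)\ge c\,(n\alpha^2m^2)^{1/3}.$$

**Outline of proof.** The first bound comes from two-point comparisons. For the second, take $\alpha=1$ and give half of the workers small random reliabilities, with squared norm $S\asymp\sqrt{n/t}$. Gold tasks provide a weighted vote of these workers whose expected margin is known to relative accuracy $1/\sqrt{mS}$. A simulator must provide such a vote too.

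Given the input and its hidden labels, this margin is essentially a *linear* function of the labels. But $S$ is below the clustering threshold, so the labels remain uncertain, and a linear function of them has relative fluctuations of order at least $1/\sqrt t$. Hence $t\gtrsim mS$, that is, $t^3\gtrsim nm^2$.

**Relation with prior work.** The two pairs of parameters are variants of those of Bonald and Combes. The cube root bound has no counterpart for estimation in the sup norm.

## 6 Triangular simulation

We now describe Triangular Simulation (TS). It builds a *judge*, a noisy proxy for the truth, and measures its reliability by the triangular formula. Each worker's agreements with the judge are then converted directly into agreements with the truth. No estimate of her reliability is plugged in, and this saves the factor $n$.

**Two tools.** A *sign* is a random variable in $\{-1,1\}$.

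**Lemma 1 (Amplifier).** *Let $\Lambda\ge1$ and $\kappa\in(0,1)$. There is an algorithm that reads i.i.d. signs of unknown mean $x$, with $\Lambda|x|\le1-\kappa$, and outputs a sign of mean exactly $\Lambda x$. The number $N$ of signs read satisfies $\mathbb E e^{cN/\Lambda^2}\le2$, where $c$ depends only on $\kappa$.*

**Lemma 2 (Subsampling).** *Let $p_1,\dots,p_L$ be laws on a finite set, with average $\bar p$, and let $\bar\chi=L^{-1}\sum_s\chi^2(p_s\|\bar p)$. Draw $s_1,\dots,s_\ell$ uniformly without replacement, then draw $W_j\sim p_{s_j}$ independently. If $\ell\bar\chi/L\le1/16$, then*
$$\chi^2\big(\mathrm{law}(W_1,\dots,W_\ell)\,\|\,\bar p^{\otimes\ell}\big)\le110\,(\ell\bar\chi/L)^2 .$$

**TS algorithm.** TS reads seven batches of $t$ tasks: one for each of Steps 1–5 and two for Step 6. Write $\hat{\mathbb E}$ for the average over the current batch and $\hat C_{ij}=\hat{\mathbb E}(X_iX_j)/\alpha^2$, which estimates $\theta_i\theta_j$. The sign of zero is a fair coin. If a step cannot be carried out, the output is arbitrary.

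1. *Anchors.* Find three workers with $|\hat C_{ij}|\ge 3a^2/4$ for each of their pairs. Call them $1,2,3$, with $|\hat C_{12}|$ the largest of the three values. Let $s_1=1$ and $s_k=\operatorname{sign}\hat C_{1k}$ for $k=2,3$.

2. *Committees.* Put anchor $k$ in committee $k$, and each other worker in an independent, uniformly chosen committee. Let $c^k\in\mathbb R^n$ have entries $\hat C_{1j}$ for the non-anchor members $j$ of committee $k$, and zeros elsewhere. With $\omega=\sqrt{n/(\alpha^2t)}$, define
$$u_k=s_ke_k+\frac{c^k}{\|c^k\|+\omega},\qquad V_k=\langle u_k,X\rangle .$$

3. *Judges.* If $\operatorname{sign}V_1=\operatorname{sign}V_2$ on at least $4/5$ of the batch, set $J_j=\operatorname{sign}V_j$ for $j=1,2$, and $\beta=1$. Otherwise set $J_j=s_jX_j$ and $\beta=\alpha$.

4. *Calibration.* For $\{j,k\}=\{1,2\}$, compute the following and clip it to $[-1,1]$:
$$\hat r_j=\frac{\operatorname{sign}\hat{\mathbb E}(J_jV_k)}{\beta}\sqrt{\frac{\hat{\mathbb E}(J_jV_k)\,\hat{\mathbb E}(J_jV_3)}{\hat{\mathbb E}(V_kV_3)}} .$$

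5. *Sign.* Let $\hat s=\operatorname{sign}\big(\hat C_{12}\hat C_{13}/\hat C_{23}+\sum_{j\ne1}\hat C_{1j}\big)$.

6. *Generation.* Workers outside committee 1 use $(J,\hat r)=(J_1,\hat r_1)$ and batch 6. The others use $(J_2,\hat r_2)$ and batch 7. Independently for each worker $i$, draw $\ell=\lceil C_1m/\hat r^2\rceil$ tasks without replacement among those with $J\ne0$, where $C_1=C_1(\delta,\kappa)$. Feed the nonzero values of $\operatorname{sign}(\hat r)JX_i$ to the amplifier with $\Lambda=1/|\hat r|$ and margin $\kappa/2$.

   For each of the $m$ output tasks, draw a uniform sign $\tilde G$. Worker $i$ answers with probability $\alpha$, and her answer is $\hat s\tilde G$ times her next amplified sign.

**Complexity.** TS makes one pass, with reservoir sampling in Step 6. When it succeeds, it stores $O(n^2)$ counters and $O(m/a^2)$ entries per worker, and it calls the amplifier $O(\alpha mn)$ times.

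**Minimax optimality.**

**Theorem 2.** *Let $\delta\in(0,1)$ and $\alpha m\ge\ln n$. There is a constant $C'$, depending only on $\delta$ and $\kappa$, such that TS has error $\delta$ on $\Theta_{a,b}$ whenever $t\ge C'(T_1+T_2+T_3)$.*

We have $T_3=T_1^{2/3}(n/\alpha^2)^{1/3}$, so $T_3\le T_1+T_2$ when $ab\le1$. Theorems 1 and 2 therefore give the following.

**Corollary 1.** *Let $\delta\le1/10$, $a\le1/8$, $b\le a\sqrt n$ and $\alpha m\ge\max(C/a^2,\ln n)$.*

*(i) If $ab\le1$, then $t^*(m)\asymp T_1+T_2$, with constants depending only on $\delta,\kappa$.*

*(ii) If $\alpha m\ge e^{C\sqrt{\ln n}}$, then $t^*(m)\asymp m+n/b^2+(nm^2)^{1/3}$, with constants depending only on $\delta,\kappa,\alpha,a$.*

**Outline of proof.** By Lemma 2, each worker's subsample is nearly i.i.d., although all workers share the judge's mistakes. By Lemma 1, the output is then a gold sample whose reliabilities are off by one common factor per judge. This factor must be within about $(\alpha m\|\theta\|^2)^{-1/2}$ of one. The requirement tightens as $\|\theta\|$ grows, but the committees improve at the same time. Inequality (4) in Appendix C balances the two effects.

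**Relation with prior work.** Estimating $\theta$ to accuracy $\epsilon$ in the sup norm takes $O(\ln n/(\alpha\epsilon^2))$ gold tasks. For $b<1$, Theorem 2 turns this into
$$O\Big(\frac{\ln n}{\alpha^2a^4\epsilon^2}+\frac{n}{\alpha^2a^2b^2}\Big)$$
ordinary tasks. At fixed confidence and margin $\kappa$, this recovers the bound of Bonald and Combes, without the logarithm in its second term. The same conversion applies to any other loss, and to any structured subset of $\Theta_{a,b}$.

## 7 More than two labels

**Theorem 3.** *Fix $K\ge2$, $\alpha\in(0,1]$, $a\le1/2$, $\kappa\le1/(4K)$ and $\delta\le1/10$. There are constants $c,C$, depending only on these values, such that on $\mathcal M_K$,*
$$t^*(m)\le C\big(m+(nm^2)^{1/3}\big)\quad\text{for } m\ge\ln n,$$
$$t^*(m)\ge c\big(m+(nm^2)^{1/3}\big)\quad\text{for } m\ge e^{C\sqrt{\ln n}}.$$
*The upper bound is attained by a one-pass algorithm without EM.*

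**Outline of proof.** The new difficulty is that the crowd may separate some pairs of classes very well and others hardly at all. For each class $g$, one half of the crowd filters the tasks. The filter passes class $g$ with probability at least $1/2$. It passes a class at squared distance $S$ from $g$ with probability $O((1+\sqrt{n/t})/S)$.

Worker 1 is conditionally independent of the filter, so her inverse confusion matrix removes the remaining contamination without any calibration of the filter. Lemmas 1 and 2 then generate the answers of the other half of the crowd.

## 8 Conclusion

We have determined the order of the number of ordinary tasks that replace $m$ gold tasks. Once $m\gtrsim n$, every guarantee for gold tasks at fixed confidence transfers to ordinary tasks at a constant cost, for any fixed number of labels, in one pass and without EM.

Some questions remain open. Our bounds on the cube root term differ in their dependence on $\alpha$ and $a$. We have not optimized the dependence on $\delta$ and $\kappa$, nor the constants of Theorem 3. Our cube root lower bound also does not cover $m<e^{C\sqrt{\ln n}}$.

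# Appendices

## A Proof of Theorem 1

Constants in this appendix are universal. Fix a simulator that uses $t$ tasks and has error $1/10$. Note that $n\ge a^{-2}\ge64$.

### The terms $T_1$ and $T_2$

Let $P_\theta$ be the law of $X$.

**Lemma 3.** *If $\|\theta\|^2,\|\theta'\|^2\le1/2$, then $\chi^2(P_\theta\|P_{\theta'})\lesssim\alpha^2\Delta^2$, where $\Delta^2=\sum_{i\ne j}(\theta_i\theta_j-\theta'_i\theta'_j)^2$.*

*Proof.* The density of $P_\theta$ with respect to $P_0$ is
$$\tfrac12\prod_i(1+\theta_ix_i)+\tfrac12\prod_i(1-\theta_ix_i)=\sum_{|I|\text{ even}}\theta_Ix_I,$$
where $\theta_I=\prod_{i\in I}\theta_i$. It is at least $\prod_i(1-\theta_i^2)^{1/2}\ge e^{-1/2}$. By orthogonality under $P_0$,
$$\chi^2(P_\theta\|P_{\theta'})\le e^{1/2}\sum_{k\ge1}\alpha^{2k}\sum_{|I|=2k}(\theta_I-\theta'_I)^2 .$$
Let $Q,Q'$ be the off-diagonal parts of $\theta\theta^\top,\theta'\theta'^\top$. Their Frobenius norms are at most 1. The inner sum is at most $\|Q^{\otimes k}-Q'^{\otimes k}\|_F^2/(2k)!$, which is at most $k^2\Delta^2/(2k)!$ by telescoping. $\square$

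Suppose $\theta,\theta'\in\Theta_{a,b}$ satisfy the hypothesis of the lemma and $|\theta_1-\theta_1'|\ge C/\sqrt{\alpha m}$. By Chebyshev's inequality, their gold samples are at total variation distance at least $0.9$. Their ordinary samples must then be at distance at least $0.7$. Pinsker's inequality gives $t\gtrsim1/(\alpha^2\Delta^2)$.

First take $\theta=(\frac12,a,a,\frac b{n-3},\dots,\frac b{n-3})$. Obtain $\theta'$ by dividing the first coordinate by $1+\xi$ and multiplying the others by $1+\xi$, where $\xi=C/\sqrt{\alpha m}\le1$. Since $\sum_{i\ge2}\theta_i^2\le4a^2$, the lemma applies and $\Delta\le12\xi a^2$. Hence $t\gtrsim T_1$.

Next take $\theta=(a,a,-a,-a,\frac b{n-4},\dots,\frac b{n-4})$, and obtain $\theta'$ by negating the first four coordinates. Then $\Delta^2=32a^2b^2/(n-4)$, so $t\gtrsim T_2$.

### The cube root term

Put $k=\alpha m$ and $N=\lfloor n/2\rfloor$. We want $t^3\gtrsim Nk^2$. We already know that $t\gtrsim k/a^4$, so $t\ge a^{-4}$ if $C$ is large. We may also assume $t\le c_1N$, for a small constant $c_1$ chosen last. In particular $n$ is large.

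**The prior.** Let $\lambda^2=c_0/\sqrt{Nt}$, with $c_0$ small. Give $N$ workers the reliabilities $\theta_j=2\Phi(\vartheta_j)-1$, where $\vartheta\sim\mathcal N(0,\lambda^2I_N)$ and $\Phi$ is the normal distribution function. Then $|\theta_j|\le|\vartheta_j|$.

The remaining workers are called *side workers*. Three have reliability $a$, and the others share a total reliability $2a\sqrt n$ equally. Their squared reliabilities sum to at most $15a^2\le1/4$.

We have $\theta\in\Theta_{a,b}$ unless $\max_j|\vartheta_j|>1/2$ or $|\sum_{j\le N}\theta_j|>a\sqrt n$. These events have total probability at most $48N\lambda^4+\lambda^2/a^2\le0.01$.

Let $G\in\{-1,1\}^t$ be the hidden labels of the input. Let $Z=G\vartheta^\top+W$, where $W$ is a $t\times N$ standard Gaussian matrix. The answers of the $N$ workers can be realized by taking the signs of the entries of $Z$ and erasing each with probability $1-\alpha$. Let $\mathcal F$ be generated by $Z$, the erasures, the side answers and the simulator's randomness.

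Set $\tau=(t+\lambda^{-2})^{-1}\le\lambda^2$. Gaussian conjugacy gives
$$\vartheta\mid\mathcal F,G\ \sim\ \mathcal N(\tau Z^\top G,\tau I),\qquad
\mathbb P(G=g\mid\mathcal F)\propto\exp\Big(\frac\tau2\|Z^\top g\|^2+\langle h,g\rangle\Big),\tag{1}$$
where $h_s=\sum_{i\text{ side}}\operatorname{artanh}(\theta_i)X_i(s)$.

**A simulator yields a nearly constant linear form.** For $j\le N$, compute $Y_j=k^{-1}\sum_{s\le m}\tilde G(s)\tilde X_j(s)$ from the output. Put
$$v=\lambda^2+1/k,\qquad D=N\,\mathbb E(\vartheta_1\theta_1)\asymp N\lambda^2 .$$
For true gold tasks the pairs $(\vartheta_j,Y_j)$ are i.i.d., and given $\vartheta_j$ the variable $Y_j$ has mean $\theta_j$ and variance at most $1/k$. Thus $\langle Y,\vartheta\rangle$ has mean $D$ and variance at most $3N\lambda^2v$, and $\mathbb E\|Y\|^2\le Nv$.

It follows that, for the simulated tasks, with probability at least $0.85$,
$$|\langle Y,\vartheta\rangle-D|\lesssim\lambda\sqrt{Nv},\qquad\|Y\|\lesssim\sqrt{Nv}.$$
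By (1), we also have $|\langle Y,\vartheta\rangle-\tau\langle ZY,G\rangle|\le3\lambda\|Y\|$ with probability at least $0.99$. So the $\mathcal F$-measurable vector $w=\tau ZY/D$ satisfies, on these events,
$$|\langle w,G\rangle-1|\le\eta,\qquad\text{where }\eta^2=\frac{Cv}{N\lambda^2}.\tag{2}$$

**Making the labels independent.** Given $G$, the columns of $Z$ are i.i.d. Gaussian with covariance $\Sigma=I+\lambda^2GG^\top$, and $\|\Sigma\|\le2$. Since $t\le N$, we have $\|ZZ^\top-N\Sigma\|\le C\sqrt{Nt}$ with probability at least $0.99$ (Vershynin, 2018, Theorem 4.6.1). In that case
$$\tau\|ZZ^\top-NI\|\le Cc_0+c_0^2\le1 .$$
Let $E\in\mathcal F$ be the event $\tau\|ZZ^\top-NI\|\le1$. On $E$, the matrix $\Gamma=I+\tau(ZZ^\top-NI)$ has spectrum in $[0,2]$. The rows of $Z$ also have squared norm at most $N+1/\tau\lesssim N$.

We use the Hubbard–Stratonovich decomposition, as in Bauerschmidt and Bodineau (2019). On $E$, reveal $\phi=\Gamma^{1/2}G+\zeta$, where $\zeta$ is an independent standard Gaussian vector. Since $\|g\|^2=t$ is constant, the likelihood of $\phi$ cancels the quadratic term in (1). Given $(\mathcal F,\phi)$, the labels are therefore independent, with means $\tanh f_s$, where
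$$f=h+\Gamma^{1/2}\phi=h+\Gamma G+\Gamma^{1/2}\zeta .$$

We claim that $\mathbb P(E,\ |f_s|>x)\le Ce^{-cx^2}$. For $h_s$ this is Hoeffding's inequality given $G_s$. The last term is conditionally Gaussian with variance at most 2. For the middle term, $\|\Gamma G\|\le2\sqrt t$ on $E$, so its component along $G$ has entries bounded by 2. Given $G$, both the law of $Z$ and the event $E$ are invariant under orthogonal maps of $\mathbb R^t$ that fix $G$. The component orthogonal to $G$ thus has a uniform direction, and its entries are sub-Gaussian. This proves the claim.

By Markov's inequality and a union bound, with probability at least $1/2$ we have $E$, (2), and
$$\sum_s\cosh^2f_s\lesssim t,\qquad\max_s\cosh^2f_s\le e^{C\sqrt{\ln n}},\qquad\|w\|_\infty\lesssim\frac{\lambda^2\sqrt N\sqrt{Nv}}{D}\lesssim\sqrt v .\tag{3}$$
Fix a value of $(\mathcal F,\phi)$ for which $E$ and (3) hold and (2) has conditional probability at least $1/2$.

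**Anti-concentration.** The inequality of Esseen (1968) states that, for independent variables $\xi_s$ with independent copies $\xi_s'$,
$$\sup_x\mathbb P\Big(\Big|\sum_s\xi_s-x\Big|\le\eta\Big)\le C\eta\Big(\sum_s\mathbb E\min\big((\xi_s-\xi_s')^2,\eta^2\big)\Big)^{-1/2}.$$
Taking $\xi_s=w_sG_s$ gives
$$\sum_s\frac{\min(w_s^2,\eta^2)}{\cosh^2f_s}\lesssim\eta^2 .$$
By Cauchy–Schwarz and (3), the indices with $|w_s|\le\eta$ contribute $O(\eta\sqrt t)$ to $\sum_s|w_s|$. There are $O(e^{C\sqrt{\ln n}})$ other indices. Hence
$$1-\eta\le\sum_s|w_s|\lesssim\eta\sqrt t+\sqrt v\,e^{C\sqrt{\ln n}}.$$
Since $v\le N^{-1/2}+1/k$, the last term is as small as we wish when $n$ and the constant in the hypothesis on $k$ are large. Therefore
$$1\lesssim\eta^2t\lesssim\frac tN+\frac{t^{3/2}}{k\sqrt N}.$$
For $c_1$ small, this gives $t^3\gtrsim Nk^2$. $\square$

## B Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** We use Theorem 2 and Proposition 21 of Nacu and Peres (2005). They state that if $f$ is real analytic from a closed interval $I\subset(0,1)$ into $(0,1)$, then an $f(p)$-coin can be simulated exactly from $p$-coins, with a number of tosses that has exponential tails uniformly in $p\in I$.

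This proves the lemma for $\Lambda=32$. It follows for $\Lambda\le32$ by first replacing each input with a fair sign with probability $1-\Lambda/32$.

Now let $\Lambda>32$ and $k=\lfloor\Lambda/8\rfloor$. Add up inputs until the sum reaches $\pm k$. The sign of the exit point has mean
$$y=\tanh(k\operatorname{artanh}x),\qquad |y|\le1/4 .$$
From any starting point the walk exits within $Ck^2$ steps with probability at least $1/2$. Its duration divided by $k^2$ thus has uniformly exponential tails.

The function $z\mapsto k\tanh(\operatorname{artanh}(z)/k)$ is analytic and bounded by 1 on the complex disc $|z|\le1/2$. Hence $kx=\sum_{j\ge1}d_jy^j$ with $|d_j|\le2^j$.

By the bounded case we can produce signs of mean $3y$. Choose $j$ with probability $|d_j|/(2\cdot3^j)$; these numbers sum to at most 1. Output $\operatorname{sign}(d_j)$ times the product of $j$ such signs, or a fair sign if no $j$ is chosen. The result has mean $kx/2$. Finally, amplify it by $2\Lambda/k\le32$.

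Each of these finitely many layers makes a number of calls with uniformly exponential tails. Such tails are preserved by composition: the cost exceeds $Cj\Lambda^2$ only if there are more than $j$ calls or the first $j$ calls cost more than $Cj\Lambda^2$. Both events have exponentially small probability in $j$. $\square$

**Proof of Lemma 2.** The lemma is a variant of the de Finetti theorem of Han and Niles-Weed (2024), and we follow their use of elementary symmetric polynomials.

Let $f_s=p_s/\bar p-1\in L^2(\bar p)$. Then $\sum_sf_s=0$ and $\sum_s\|f_s\|^2=L\bar\chi$. Expanding the density into orthogonal terms shows that the divergence equals
$$\sum_{k=2}^\ell\binom\ell k\|R_k\|^2,\qquad R_k=\mathbb E(f_{s_1}\otimes\dots\otimes f_{s_k}).$$

Let $\zeta$ be a standard complex Gaussian vector and $x_s=\langle f_s,\zeta\rangle$. The tensor $R_k$ is symmetric, so $\mathbb E|R_k(\zeta,\dots,\zeta)|^2=k!\,\|R_k\|^2$. Moreover $R_k(\zeta,\dots,\zeta)=e_k(x)/\binom Lk$, where $e_k$ is the elementary symmetric polynomial.

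Since $\sum_sx_s=0$, we have $|\prod_s(1+zx_s)|\le\exp(|z|^2\sum_s|x_s|^2/2)$ for all complex $z$. Cauchy's estimate gives
$$|e_k(x)|^2\le\Big(\frac ek\sum_s|x_s|^2\Big)^k .$$
By Minkowski's inequality, $\mathbb E(\sum_s|x_s|^2)^k\le k!\,(L\bar\chi)^k$. With $\binom Lk\ge(L/k)^k$, this yields $\|R_k\|^2\le(ek\bar\chi/L)^k$. With $\binom\ell k\le(e\ell/k)^k$, the divergence is at most
$$\sum_{k\ge2}(e^2\ell\bar\chi/L)^k\le2e^4(\ell\bar\chi/L)^2 .\qquad\square$$

## C Proof of Theorem 2

We analyze each batch conditionally on the earlier ones. Along the way we discard a bounded number of events, each of probability at most a small multiple $\delta_0$ of $\delta$. Unless stated otherwise, this is done by Markov's or Chebyshev's inequality. Implied constants depend on $\delta$ and $\kappa$ but not on $C'$, which is chosen last. Put
$$S=\alpha(1+\|\theta\|^2),\qquad\varepsilon=\frac{m(1+\omega)}{\alpha a^4t}=\frac{T_1}t+\Big(\frac{T_3}t\Big)^{3/2},\qquad H=\frac{\varepsilon t}{mS}.$$
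Then $\varepsilon$ is as small as we wish, $mS\ge1$, and $\alpha^2a^4t\ge C'\ln n$.

**Anchors.** By Bernstein's inequality and a union bound, $|\hat C_{ij}-\theta_i\theta_j|\le a^2/4$ for all pairs. The three most informative workers therefore pass the test of Step 1.

For any triple that passes, $|\theta_i\theta_j|\ge a^2/2$ and $\hat C_{ij}/(\theta_i\theta_j)\in[1/2,3/2]$. Since $|\hat C_{12}|$ is the largest, $|\theta_1|,|\theta_2|\ge|\theta_3|/3$. Hence
$$\theta_1^2,\ \theta_2^2\ge a^2/6,\qquad|\theta_3|\ge a^2/2 .$$

Multiply $\theta$ and $G$ by $\operatorname{sign}\theta_1$, which does not change the data. Now $s_k\theta_k>0$ for $k=1,2,3$. Writing $B=B(\theta)$, we have $|B|\ge b$, and the parameter to be simulated is $\operatorname{sign}(B)\,\theta$.

**Committees.** Let $x_k$ be the norm of $\theta$ on the non-anchor members of committee $k$. Then $x_k^2$ has mean at least $(\|\theta\|^2-3)/3$ and variance at most $\|\theta\|^2$. So $1+x_k^2\gtrsim1+\|\theta\|^2$.

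Condition on the labels and the answers of worker 1 in batch 2. We may assume that $\rho=\hat{\mathbb E}(GX_1)/\alpha\ge\theta_1/2\gtrsim a$ and $\hat{\mathbb E}X_1^2\le2\alpha$. The variables $\hat C_{1j}$ are then independent, with means $\rho\theta_j$ and variances at most $2/(\alpha^2t)$. Hence
$$\|c^k\|\le\rho x_k+C\omega,\qquad\langle c^k,\theta\rangle\ge\rho x_k^2-\frac{Cx_k}{\alpha\sqrt t}\ge\frac{\rho x_k^2}2-\frac{C}{\rho\alpha^2t}.$$
The last term, divided by $\omega$, is $O(1/(\alpha a\sqrt{nt}))$. This is at most $a^2/4\le|\theta_k|/2$, because $a\sqrt n\ge1$ and $C'$ is large. Therefore
$$\langle u_k,\theta\rangle\gtrsim|\theta_k|+\min(x_k,\ ax_k^2/\omega).$$

Let $q_k=\alpha\langle u_k,\theta\rangle^2$, so that $q_k\gtrsim\alpha\theta_k^2$. For $j\in\{1,2\}$ and $k\in\{1,2,3\}$,
$$\alpha\theta_j^2q_k\gtrsim\alpha^2a^4\big(1+\min(x_k^2,\ x_k^4/\omega^2)\big)\ge\alpha^2a^4\,\frac{1+x_k^2}{1+\omega}\gtrsim\frac1H .\tag{4}$$
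The middle inequality follows by treating $x_k^2\le\omega$ and $x_k^2>\omega$ separately. In particular $1/q_k\lesssim H$.

**Judges.** Write $\mathrm{rv}(U)=\operatorname{Var}(U)/(\mathbb EU)^2$ for the relative variance. Since $\|u_k\|^2\le2$, we have $\mathrm{rv}(GV_k)\le2/q_k$, and so $\mathbb P(GV_k\le0)\le2/q_k$.

Let $r_j=\mathbb E(GJ_j)/\beta$ and $\gamma_j=\mathrm{rv}(GJ_j)=1/(\beta r_j^2)-1$. We claim that
$$\gamma_j\lesssim\min\big(H,\ 1/(\alpha\theta_j^2)\big).\tag{5}$$
We may assume that the agreement frequency in Step 3 is within $1/20$ of its mean.

- If the committees are selected, this mean is $(1+r_1r_2)/2\ge3/4$, so $|r_j|\ge1/2$. Also $1-r_j\le4/q_j$. Hence $\gamma_j\lesssim\min(1,1/q_j)$, which implies (5).
- If the anchors are selected, the committees disagree with probability at least $0.15$, so $\min(q_1,q_2)\lesssim1$. Then (4) gives $\gamma_j\le1/(\alpha\theta_j^2)\lesssim H$.

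**Calibration.** For $\{j,k\}=\{1,2\}$, the variables $GJ_j$, $GV_k$ and $GV_3$ are independent, and the last two have positive means. The formula of Step 4, with exact expectations, thus returns $r_j$.

For independent variables, $1+\mathrm{rv}(UU')=(1+\mathrm{rv}(U))(1+\mathrm{rv}(U'))$. By (4), (5) and $q_k\gtrsim\alpha\theta_k^2$, each of $J_jV_k$, $J_jV_3$ and $V_kV_3$ has relative variance $O(H)$. Since $H/t\le\varepsilon$ is small,
$$(\hat r_j/r_j-1)^2\lesssim H/t .\tag{6}$$

**Sign.** The statistic of Step 5 estimates $\theta_1^2+\theta_1\sum_{j\ne1}\theta_j=\theta_1B$. Its first term has squared error $O(\theta_1^4/(\alpha^2a^4t))$. Its second term is unbiased, with variance at most $(n+\alpha(|B|+1)^2)/(\alpha^2t)$. The squared relative error is therefore
$$\lesssim\frac1t\Big(\frac1{\alpha^2a^4b^2}+\frac n{\alpha^2a^2b^2}+\frac{1+b^{-2}}{\alpha a^2}\Big)\lesssim\frac{T_1+T_2}t ,$$
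where we used $a^{-2}\le n$. Hence $\hat s=\operatorname{sign}B$.

**Generation.** Consider one of the last two batches and drop the index of its judge. Let $L$ be the number of tasks with $J\ne0$; we may assume $L\ge\beta t/2$. On these tasks the signs $\sigma_s=J(s)G(s)$ are i.i.d. with mean $r$. Let $\bar\sigma$ be their average. Since $(1-r^2)/(\beta r^2)\le\gamma\lesssim H$ and $\mathbb E(1-\bar\sigma^2)\le1-r^2$, we may assume that
$$(\bar\sigma/r-1)^2\lesssim H/t,\qquad1-\bar\sigma^2\lesssim1-r^2 .\tag{7}$$
By (5) and (6), $\ell/L\lesssim m/(\beta r^2t)\lesssim m/(\alpha a^2t)\le\varepsilon$, so the subsamples exist.

Condition on the labels and the judge's values in both batches. For the workers assigned to a batch, the variables $J(s)X_i(s)$ are now independent, with laws $\mu_{\sigma_s\theta_i}$. For worker $i$, Lemma 2 applies with
$$\bar p=\mu_{\bar\sigma\theta_i},\qquad\bar\chi_i\le\alpha\theta_i^2(1-\bar\sigma^2)/\kappa .$$
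Indeed,
$$\sum_i\frac{\ell\bar\chi_i}L\lesssim\frac{mS(1-r^2)}{\beta r^2t}\lesssim\frac{mSH}t=\varepsilon .$$
The subsamples of different workers are conditionally independent. At a total variation cost $O(\varepsilon)$, we may thus replace them all by independent i.i.d. sequences with laws $\mu_{\bar\sigma\theta_i}$. Extend these sequences indefinitely.

The amplifier of worker $i$ then outputs i.i.d. signs of mean $\tilde\theta_i=(\bar\sigma/\hat r)\theta_i$. Its hypothesis $|\tilde\theta_i|\le1-\kappa/2$ holds by (6) and (7).

Since $\alpha m\ge\ln n$, Chernoff bounds and Lemma 1 give the following outside an event of probability $\delta_0/n$. Worker $i$ needs at most $C\alpha m$ outputs, these consume at most $C\alpha m/\hat r^2$ inputs, and her first $\ell$ entries contain at least $\alpha\ell/2$ nonzero ones. For $C_1$ large, no worker reads beyond $\ell$ entries, except with probability $\delta_0$.

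Up to these errors, the output is a gold sample with parameter $\operatorname{sign}(B)\,\tilde\theta$. By (6) and (7), its Kullback–Leibler divergence from the target is at most
$$\frac{\alpha m}\kappa\|\tilde\theta-\theta\|^2\lesssim\frac{mSH}t=\varepsilon .$$
Averaging over the conditioning, the total error is at most a universal multiple of $\delta_0$ plus $O(\sqrt\varepsilon)$. Choose $\delta_0$ and then $C'$. $\square$

## D Proof of Theorem 3

We keep the conventions of Appendix C, but constants may now depend on $K,\alpha,a,\kappa,\delta$.

### Upper bound

Discard the tasks that are not answered by all of workers 1, 2, 3, which costs a constant factor. We use a bounded number of fresh batches of size $t\ge C'(m+(nm^2)^{1/3})$. Put $S_*=1+\sqrt{n/t}$, so that $mS_*/t$ is as small as we wish.

Encode the output of each worker $i\ge4$ as an indicator vector, with "no answer" as a symbol if $\alpha<1$. Let $\nu_{g,i}$ be its mean given $G=g$. Let $\nu_g$ be the concatenation of these means, and $S_{gh}=\|\nu_g-\nu_h\|^2$.

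**Reference workers.** Fit $(\pi,M_1,M_2,M_3)$ to the empirical law of $(X_1,X_2,X_3)$ by least squares over the admissible set. By Proposition 2 the error is $O(t^{-1/2})$.

Define $\psi_g=(\hat M_1^{-1}e_{X_1})_g$, the usual correction for noisy labels (Natarajan et al., 2013). It is bounded, and
$$\mathbb E(\psi_g\mid G=h)=\mathbf 1\{g=h\}+O(t^{-1/2}).\tag{8}$$

Assign each worker $i\ge4$ independently and uniformly to one of two halves $I,I'$. We describe how $I$ is used to generate the answers of $I'$. The roles are then exchanged, on fresh batches. A superscript $I$ denotes restriction to $I$. Each worker contributes at most 2 to $S_{gh}$, so we may assume $1+\|\nu_g^I-\nu_h^I\|^2\gtrsim S_{gh}$ for all $g,h$.

**Projection.** On a fresh batch, compute $c_g=\hat{\mathbb E}(\psi_gX^I)/\hat\pi_g$. Let $\Pi$ be the orthogonal projection onto the span of these $K$ vectors.

Given the labels and the answers of worker 1, we have $c_g=\sum_hU_{gh}\nu_h^I+\zeta_g$, where $\zeta_g$ is centered with covariance of norm $O(1/t)$. By (8), the matrix $U$ is within $O(t^{-1/2})$ of the identity.

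Let $d=\nu_g^I-\nu_h^I$. Inverting $U$ shows that the span contains $d+\zeta$, where $\zeta$ is again centered with covariance of norm $O(1/t)$. If $\|d\|\ge1$, then
$$\|\Pi d\|\ge\frac{\langle d,d+\zeta\rangle}{\|d+\zeta\|}\gtrsim\frac{\|d\|^2}{\|d\|+\sqrt{n/t}} .$$
In all cases it follows that
$$S_{gh}\lesssim S_*\,(1+\|\Pi d\|^2).\tag{9}$$

**Filters.** Given $G=h$, the covariance of $X^I$ has norm at most 1, so $\mathbb E\|\Pi X^I-\Pi\nu_h^I\|^2\le K$. Let $R=10\sqrt K$. Take as candidates the projections $z$ of a large constant number of fresh tasks. We may assume that each $\Pi\nu_g^I$ is within $R$ of some candidate.

By (8) and conditional independence, the average of $\psi_g\mathbf 1\{\|\Pi X^I-z\|\le2R\}/\hat\pi_g$ on a fresh batch estimates $\mathbb P(\|\Pi X^I-z\|\le2R\mid G=g)$ within $O(t^{-1/2})$. Let $z_g$ maximize this estimate, and define
$$F_g=\mathbf 1\{\|\Pi X^I-z_g\|\le2R\},\qquad p_{gh}=\mathbb P(F_g=1\mid G=h).$$
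Some candidate has probability at least $0.99$, so $p_{gg}\ge1/2$. This forces $\|z_g-\Pi\nu_g^I\|\le3R$.

If $G=h$ and $F_g=1$, then $\|\Pi X^I-\Pi\nu_h^I\|\ge\|\Pi d\|-5R$. Markov's inequality gives $p_{gh}\lesssim1/(1+\|\Pi d\|^2)$. With (9),
$$p_{gh}S_{gh}\lesssim S_* .\tag{10}$$

**Removing the contamination.** For each class $g$, take a fresh batch and let
$$b_h=\frac{\hat{\mathbb E}(F_g\psi_g\mathbf 1\{G=h\})}{\hat{\mathbb E}(F_g\psi_g)},\qquad\tilde\nu_g=\sum_hb_h\nu_h .$$
Given $G$, the variables $F_g$ and $\psi_g$ are independent. By (8), the denominator is bounded below. For $h\neq g$, the numerator has mean $O(p_{gh}t^{-1/2})$ and variance $O(p_{gh}/t)$, so $b_h^2\lesssim p_{gh}/t$. Since $\sum_hb_h=1$, (10) gives
$$\|\tilde\nu_g-\nu_g\|^2\lesssim\sum_{h\ne g}b_h^2S_{gh}\lesssim S_*/t .\tag{11}$$
Each block $\tilde\nu_{g,i}$ sums to one and is within $O(t^{-1/2})$ of $\nu_{g,i}$. It is thus a probability vector with entries bounded below.

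**Generation.** Split the tasks with $F_g=1$ into $K$ strata according to the answer $y$ of worker 1. Each stratum has size $L_y\gtrsim t$. Condition on the labels and on all answers outside $I'$.

For $i\in I'$, let $\bar p_{i,y}$ be the average of $\nu_{G(s),i}$ over stratum $y$. Since $\psi_g$ is a function of $y$,
$$\tilde\nu_{g,i}=\sum_y\lambda_y\,\bar p_{i,y},\qquad\lambda_y=\frac{L_y\,\psi_g(y)}{t\,\hat{\mathbb E}(F_g\psi_g)}.$$
The $\lambda_y$ are known, bounded, and sum to one.

Independently for each worker and each stratum, draw $\ell=\lceil C_1m\rceil$ tasks without replacement. Let $\bar\chi_{i,y}$ be the quantity in Lemma 2. All probabilities are bounded below and an average minimizes the mean squared distance, so by (10),
$$\sum_{i,y}\bar\chi_{i,y}\lesssim\hat{\mathbb E}(F_g\,S_{gG})\lesssim S_* .$$
By Lemma 2, at a cost $O(mS_*/t)$ in total variation, the subsampled answers are independent i.i.d. sequences with laws $\bar p_{i,y}$.

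Let $\Lambda=\sum_y|\lambda_y|$ and fix a symbol $x$. Choose $y$ with probability $|\lambda_y|/\Lambda$, read $W\sim\bar p_{i,y}$, and form
$$\operatorname{sign}(\lambda_y)\,(2\cdot\mathbf 1\{W=x\}-1).$$
This sign has mean $(2\tilde\nu_{g,i}(x)-1)/\Lambda$, so Lemma 1 provides a coin of bias $\tilde\nu_{g,i}(x)$. Pick $x$ uniformly and toss its coin, repeating until heads appears. This is the Bernoulli race of Dughmi et al. (2017), and it returns an exact draw from $\tilde\nu_{g,i}$.

The cost of one draw has exponential tails. Since $m\ge\ln n$, for $C_1$ large the $\ell$ entries per stratum suffice for $m$ draws for all workers, except with probability $\delta_0$.

Finally, draw the $m$ output labels from $\hat\pi$, and the answers of workers 1, 2, 3 from their fitted laws. On a task with label $g$, give each other worker her next draw from $\tilde\nu_{g,i}$. By (11) and the chain rule, the Kullback–Leibler divergence from $m$ gold tasks is $O(mS_*/t)$. This proves the upper bound. Each batch is read once, using running sums and reservoir sampling.

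### Lower bound

Let $\pi$ be uniform. Let workers 1, 2, 3 be correct with probability $3/4$ and otherwise uniform over the wrong labels. Identify classes 1 and 2 with $\pm1$. On these two classes, a worker $j\ge4$ who answers behaves with probability $1/2$ as a binary worker of reliability $\theta_j$, and is uniform otherwise. On the other classes she is uniform. All these models lie in $\mathcal M_K$.

Gold tasks distinguish $\theta=0$ from $\theta=(C/\sqrt m)\,e_4$, and the divergence per task between these models is $O(1/m)$. Hence $t\gtrsim m$.

For the cube root term, give the simulator $t$ tasks of class $\pm1$. It can generate tasks of the other classes by itself. Apply the argument of Appendix A with $N=n-3$ and with workers 1, 2, 3 as side workers. Now $h_s$ is half their log-likelihood ratio, which is bounded.

Let $m'$ be the number of output tasks of class $\pm1$. Define $Y_j=\frac{2}{\alpha m'}\sum\tilde G\tilde X_j$, where the sum is over these tasks and answers outside $\{-1,1\}$ count as zero. For gold tasks, $m'\ge m/K$ with probability at least $0.99$. Given such labels and $\theta$, the $Y_j$ are independent, with means $\theta_j$ and variances $O(1/m)$. So (1)–(3) hold with $k\asymp m$, and we obtain $t^3\gtrsim nm^2$. $\square$
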